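# Last-Iterate Acceleration of Distributed Momentum SGD by an Elastic Anchor: The Exponents 1, 1/2 and 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy-ball versions of periodic averaging, decentralized SGD and elastic averaging (EASGD) are usually analyzed as one iteration. We ask whether the gradient-free anchor of EASGD changes what momentum can achieve. For $m\ge2$ workers whose strongly convex losses have condition number $\kappa$ and a common minimizer, we determine the best worst-case linear rate of the last iterate over all constant tunings and all connected doubly stochastic networks. Without an anchor, the time scale is $\kappa$. With one anchor and communication at every step, it is $\min\{\kappa,m\sqrt\kappa\}$. With any fixed communication period $k\ge2$, it is $\min\{\kappa,m\sqrt\kappa+\kappa^{2/3}\}$. The star network of EASGD is optimal in both cases. The exponent $2/3$ comes from spurious stationary states created by local steps.

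## I. Introduction

Distributed gradient methods minimize $g(x)=\frac1m\sum_{i=1}^m g_i(x)$ over $x\in\mathbb R^N$, where worker $i$ has access only to $g_i$. Three classical schemes communicate once every $k$ steps.

- **Periodic Simple-Averaging SGD (PSASGD)** [2] replaces the local models by their mean.
- **Decentralized Parallel SGD (D-PSGD)** [3] averages over neighbors in a graph.
- **Elastic Averaging SGD (EASGD)** [4] ties the workers to an extra node, the *anchor*, which never computes a gradient.

Wang and Joshi [5] put these schemes in one framework, in which an anchor helps by improving the spectral gap. Yu et al. [6] gave time-averaged guarantees with momentum. Cheng, Jin, Qiao and Zhang [1] gave each worker a private heavy-ball buffer and proved last-iterate convergence of all three schemes together. They also argued that momentum helps mainly in the early stage of training. Their bounds do not distinguish the schemes.

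On one machine, the benefit of heavy-ball momentum is limited. The method can cycle on smooth strongly convex losses [7]. Goujaud, Taylor and Dieuleveut [8] proved that no constant tuning improves on the time scale $\kappa$ of gradient descent, and Hernanz [9] found the optimal rate $1-(8+o(1))/\kappa$. Identical workers running PSASGD or D-PSGD simply execute heavy-ball, so both schemes inherit this barrier.

That reduction fails for EASGD, because the anchor lags behind the workers. This suggests a question: **can a node that never sees a gradient make heavy-ball momentum accelerate, and by how much?**

Extrapolated queries and gradient corrections are known to give acceleration [10]–[12], and the momentum variant in [4] uses Nesterov's query explicitly. The iteration of [1] has neither device. Lookahead [13] couples a single optimizer to a gradient-free variable, but has no disagreement between workers. Failures of private optimizer states have been observed experimentally [14].

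**Our Contributions.**

- We prove that heavy-ball EASGD breaks the barrier of [8], [9], with time scale $m\sqrt\kappa$ for $k=1$ and $m\sqrt\kappa+\kappa^{2/3}$ for each fixed $k\ge2$.
- We show that **no network with one anchor does better**, even a directed one. Acceleration is possible exactly when $m=o(\sqrt\kappa)$.
- We show that two local steps can create **spurious stationary states**, even when all losses are strongly convex with the same minimizer. Avoiding these states forces the exponent $2/3$.

We know of no earlier accelerated rate for this iteration beyond quadratics, and no earlier lower bound of this kind for networks with an anchor.

## II. Main Results

Throughout, $m\ge2$ and $\kappa=L/\mu\ge2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend **only on $k$**. Vectors and arrays carry the Euclidean norm $|\cdot|$.

### A. Definitions of Convergence

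**Assumption II.1.** Each $g_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. All $g_i$ have the same minimizer, which we place at $0$. Gradients are exact.

Let $S_n$ denote the full state of an algorithm at step $n$. Its **relaxation time** $T$ is the infimum of all $T'>0$ for which some constant $C$ satisfies
$$|S_n|\le Ce^{-n/T'}|S_1|$$
for all $n$, all dimensions, all losses obeying Assumption II.1, and all initial states. If there is no such $T'$, then $T=\infty$. As in [8], [9], the initial momentum is arbitrary.

The time $T$ also governs the early stage with noisy gradients and unequal minimizers. Let $x^*$ minimize $g$, measure states from $x^*$, and regard $\nabla g_i(x^*)$ plus the noise as an additive error of second moment at most $\sigma^2$. Given $T'>T$, choose a multiple $n_0$ of $k$ such that $n_0$ error-free steps contract $|S|$ by $e^{-n_0/T'}$. Lipschitz continuity and Minkowski's inequality, applied block by block, give
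$$(\mathbb E|S_n|^2)^{1/2}\le C'\big(e^{-n/T'}|S_1|+\sigma\big).$$
Here $C'$ depends on the tuning, and we do not optimize it.

### B. General Momentum-Based Iteration

We study the iteration of [1] with a constant step size $\epsilon>0$ and momentum $\alpha\in[0,1)$:
$$v_n=\alpha v_{n-1}+\epsilon G(X_n),\qquad X_{n+1}=W_n(X_n-v_n).\tag{1}$$
Here $W_n=W$ if $k$ divides $n$, and $W_n=I$ otherwise. The state is $S_n=(X_n,v_{n-1})$.

The rows of $X$ are the worker models $x^{(1)},\dots,x^{(m)}$, followed by the anchor $z$ if there is one. The worker rows of $G(X)$ are $\nabla g_i(x^{(i)})$. The anchor rows of $G$ and $v$ are zero. The matrix $W$ is nonnegative, doubly stochastic and irreducible, but need not be symmetric.

When there is an anchor, we give it the index $0$ and write
$$W=\begin{pmatrix}B&b\\ c^\top&W_{00}\end{pmatrix},\qquad \beta_W=1-\operatorname{spr}(B),$$
where $\operatorname{spr}$ is the spectral radius. EASGD, in the matrix form of [1], has $B=(1-\beta)I$, $b=c=\beta\mathbf 1$ and $W_{00}=1-m\beta$, so that $\beta_W=\beta$. We abbreviate
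$$\gamma=1-\alpha,\qquad E=\epsilon L.$$

### C. Last-Iterate Convergence

We begin with conditions that every convergent tuning must satisfy.

**Theorem II.1.** *There is $\kappa_0(k)$ such that the following hold whenever $\kappa\ge\kappa_0(k)$ and $T<\infty$.*

*(a) Without an anchor, $E\lesssim\gamma$.*

*(b) With one anchor, $E\lesssim\gamma+\min\{m^{-2},\beta_W\}$.*

*(c) With one anchor and $k\ge2$, $\beta_W\lesssim\kappa^{-1/2}+\gamma/E$.*

Part (a) is essentially due to [8]. Parts (b) and (c) pull in opposite directions. If the coupling is too weak, the workers can cycle. If it is too strong, they can stall away from the minimizer, with each communication exactly undoing the preceding local steps. The stalling losses are regularized sums of two squared hinges.

### D. Last-Iterate Convergence Rate

Put
$$K=\begin{cases}m\sqrt\kappa,&k=1,\\ \max\{m\sqrt\kappa,\ \kappa^{2/3}\},&k\ge2.\end{cases}$$

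**Theorem II.2.** *There are $\delta,c_k>0$, depending only on $k$, with the following property. Suppose that $K\le\kappa$, and run EASGD with*
$$\alpha^k=1-\frac{2\delta}{K},\qquad \epsilon=\frac{\delta^2}{\mu K^2},\qquad \beta=\frac{\delta\kappa}{K^2}.$$
*Then, under Assumption II.1, $|S_n|\lesssim Ke^{-c_kn/K}|S_1|$ for all $n$.*

The mechanism is easiest to see with identical workers. The mean $u=(mx+z)/(m+1)$ of all nodes takes heavy-ball steps, but its gradient is evaluated at $x=u+(u-z)/m$. Since $z$ trails $u$, the query lies ahead of $u$, as in Nesterov's method. This look-ahead is diluted by the factor $1/m$.

**Theorem II.3.** *Let $T^*$ be the infimum of $T$ over all $\alpha$, $\epsilon$ and $W$. Then:*

| Network | Period | $T^*\asymp$ |
|---|---|---|
| No anchor (PSASGD, D-PSGD) | $k\ge1$ | $\kappa$ |
| One anchor | $k=1$ | $\min\{\kappa,\ m\sqrt\kappa\}$ |
| One anchor | $k\ge2$ | $\min\{\kappa,\ m\sqrt\kappa+\kappa^{2/3}\}$ |

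*EASGD attains the last two orders.*

The first row follows from [8] and is included for comparison. For fixed $m$, passing from $k=1$ to $k=2$ raises the optimal time scale by a factor of order $\kappa^{1/6}$, whether it is counted in steps or in communication rounds.

## III. Conclusion

The three algorithms covered by (1) gain different amounts from momentum. Only the one with an anchor accelerates, and its gain shrinks both with the number of workers and with local steps. These are worst-case results, and their constants are not optimized. We have not determined the dependence on a growing period $k$, the effect of several anchors, or whether the lower bounds persist from a common starting point with zero momentum.

## References

[1] D. Cheng, R. Jin, H. Qiao and B. Zhang, "Convergence analysis of the last iterate in distributed stochastic gradient descent with momentum," arXiv:2505.10889, 2025.

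[2] R. McDonald, K. Hall and G. Mann, "Distributed training strategies for the structured perceptron," *NAACL*, 2010.

[3] X. Lian et al., "Can decentralized algorithms outperform centralized algorithms?" *NeurIPS*, 2017.

[4] S. Zhang, A. Choromanska and Y. LeCun, "Deep learning with elastic averaging SGD," *NeurIPS*, 2015.

[5] J. Wang and G. Joshi, "Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms," arXiv:1808.07576.

[6] H. Yu, R. Jin and S. Yang, "On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization," *ICML*, 2019.

[7] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[8] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

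[9] M. Hernanz, "The optimal rate constant of heavy-ball momentum on smooth strongly convex functions," arXiv:2611.12310, 2026.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[11] B. Shi, S. Du, M. Jordan and W. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, 2022.

[12] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," arXiv:2611.13584, 2026.

[13] M. Zhang, J. Lucas, G. Hinton and J. Ba, "Lookahead optimizer: k steps forward, 1 step back," *NeurIPS*, 2019.

[14] A. Iacob et al., "DES-LOC: Desynced low communication adaptive optimizers for training foundation models," arXiv:2505.22549, 2025.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] J. Schiff, *Normal Families*, Springer, 1993.

[17] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, 2009.

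## Appendix

### A. Useful Lemmas

**Lemma A.1** (classical facts).

1. ([10, Thm. 2.1.5]) If $F$ is convex with $L$-Lipschitz gradient $G$, then
$$F(x)-F(y)+\tfrac1{2L}|G(x)-G(y)|^2\le\langle G(x),x-y\rangle.$$
2. (Bernstein's lemma [15]) A polynomial $p$ of degree at most $n$ satisfies $|p(x)|\le(2|x|)^n\max_{[-1,1]}|p|$ for real $|x|\ge1$.
3. (Two-constants theorem [15]) There is an absolute $\vartheta\in(0,1)$ such that every polynomial satisfies
$$|p(0)|\le\big(\max\nolimits_{[1,2]}|p|\big)^{\vartheta}\big(\max\nolimits_{|h|=3}|p|\big)^{1-\vartheta}.$$
4. (Montel–Carathéodory [16]) Consider meromorphic functions on the unit disc, each omitting three values whose pairwise spherical distances exceed a fixed positive number. This family is spherically equicontinuous at $0$.

**Lemma A.2.** *If $T<\infty$, then $E\le52$ and $T\gtrsim\max\{\sqrt{\kappa/E},\ \gamma\kappa/E\}$.*

*Proof.* Run (1) with $N=1$, $\nabla g_i(x)=hx$, $X_1=\mathbf 1$ and $v_0=0$. The mean $p_n(h)$ of the entries of $X_{n+1}$ is a polynomial of degree at most $n$ with $p_n(0)=1$. For $T'>T$, we have $|p_n|\le Ce^{-n/T'}$ on $[\mu,L]$.

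Lemma A.1(2), rescaled to $[L/2,L]$, gives $|p_n(-L)|\le C\,14^n$. For $h=-L$, all entries of $X_n$ are positive and $v_n\le0$. Each local update therefore multiplies each worker entry by at least $1+E$. Doubly stochastic mixing does not decrease the sum of the logarithms of the entries. The AM–GM inequality gives $p_n(-L)\ge(1+E)^{nm/(m+1)}$. Hence $1+E\le14^{3/2}<53$.

Now let $h$ be complex with $|h|\le3\mu$, and suppose that $y>0$ satisfies
$$3\epsilon\mu\le y(\gamma+y)/(1+y).$$
Induction in (1) gives $\|X_n\|_\infty\le(1+y)^{n-1}$ and $\|v_n\|_\infty\le y(1+y)^{n-1}$. By Lemma A.1(3),
$$1\le(Ce^{-n/T'})^\vartheta e^{yn}\quad\text{for all }n,$$
so $T\ge\vartheta/y$. Both $y=3\epsilon\mu/\gamma$ and $y=3\epsilon\mu+\sqrt{3\epsilon\mu}$ are admissible. Since $\epsilon\mu=E/\kappa\le26$, the claim follows. ∎

The next lemma shows that every network has a rotating mode on which communication barely moves the workers.

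**Lemma A.3.** *Suppose that there is one anchor, and let $0<\theta_0\le1$. There are $\theta\in\{\theta_0,-\theta_0,\theta_0/2\}$, $\zeta,a_0\in\mathbb C$ and $a\in\mathbb C^m\setminus\{0\}$ such that, with $Z=e^{\mathrm i\theta}$,*
$$W\binom{\zeta a}{a_0}=\binom{a}{Za_0},\qquad |\zeta-1|\lesssim\min\{\theta_0/m,\ \beta_W\}.\tag{2}$$

*Proof.* Consider the rational function
$$\varphi(\zeta)=W_{00}+\zeta c^\top(I-\zeta B)^{-1}b.$$
Its power series is the generating function of the number of steps that the Markov chain $W$ spends at workers between consecutive visits to the anchor. The stationary law is uniform, so the mean return time is $m+1$ by Kac's formula. Thus $\varphi(1)=1$ and $\varphi'(1)=m$.

The series has nonnegative coefficients. It is either a nonconstant polynomial or has a pole at its radius of convergence. It therefore equals $1+\theta_0$ at some $\zeta_0>1$, and convexity gives $\zeta_0-1\le\theta_0/m$.

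Every worker can be reached from the anchor, and can reach it, along a path whose other nodes are workers. Convergence of the series at $\zeta_0$ therefore implies entrywise convergence of $\sum_j\zeta_0^jB^j$. Hence $\zeta_0(1-\beta_W)<1$, which gives $\zeta_0-1\le2\beta_W$.

The three numbers $(e^{\mathrm i\theta}-1)/\theta_0$ lie in the closed unit disc, at mutual distances at least $1/3$. By Lemma A.1(4), there is an absolute $c_0\in(0,1)$ such that any meromorphic $f$ on the disc that omits them and has $f(0)=0$ satisfies $|f(c_0)|<1$. The function
$$f(u)=\frac{\varphi\big(1+u(\zeta_0-1)/c_0\big)-1}{\theta_0}$$
has $f(0)=0$ and $f(c_0)=1$, so it takes one of the three values. Thus $\varphi(\zeta)=Z$ for some $\zeta$ with $|\zeta-1|\le(\zeta_0-1)/c_0$.

Finally, as an identity of rational functions of $\zeta$,
$$\det\begin{pmatrix}I-\zeta B&-b\\-\zeta c^\top&Z-W_{00}\end{pmatrix}=\det(I-\zeta B)\,\big(Z-\varphi(\zeta)\big).$$
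At our point the determinant vanishes, and a nonzero null vector $(a,a_0)$ gives (2). If $a=0$, then $Z=W_{00}$, which is impossible because $Z$ is not real. ∎

### B. Proof of Theorem II.1

By Lemma A.2, $E\le52$.

**Parts (a) and (b).** We adapt the roots-of-unity cycles of [8] to the mode in Lemma A.3.

Let $J$ be the least positive integer with $\theta_0:=2\pi/J\le\sqrt{E/52}$. Then $\theta_0^2\asymp E$. With an anchor, take $\theta,Z,\zeta,a,a_0$ from Lemma A.3. Without one, take $\theta=\theta_0$, $Z=e^{\mathrm i\theta}$, $\zeta=1$ and $a=\mathbf 1$. Set
$$\omega=e^{\mathrm i\theta/k},\qquad \ell=|1-\omega|,\qquad h=\frac{\ell^2}{\epsilon},\qquad \chi=\frac{\zeta Z-1}{Z-1}.$$
Then $\ell\asymp\theta_0$, $L\lesssim h\le L/52$, and $|\chi-1|\lesssim|\zeta-1|/\theta_0$. Choose $\kappa_0(k)$ so large that $h\ge2\mu$.

Suppose that $\gamma+|\zeta-1|$ is at most a sufficiently small $k$-dependent multiple of $E$. Then
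$$|\chi^{-1}-1|+\gamma/\ell\le\ell/400.\tag{3}$$
We construct a nonzero periodic orbit in $\mathbb R^2=\mathbb C$. For $n=tk+j$ with $0\le j<k$, put
$$\hat x_n=\omega^n+Z^t(\chi^{-1}-1),\qquad \hat v_n=\omega^n(1-\omega).$$
Both sequences are periodic, with period equal to the order of $\omega$. Since
$$\hat v_n-\alpha\hat v_{n-1}=\omega^n\big(\ell^2+\gamma(1-\omega)/\omega\big),$$
condition (3) gives
$$\hat v_n-\alpha\hat v_{n-1}=\epsilon(h\hat x_n+b_n)\quad\text{with}\quad|b_n|\le h\ell/400.$$

The points of one period lie within $\ell/400$ of distinct vertices of a regular polygon of side $\ell\le1$ on the unit circle. The balls of radius $\ell/4$ around them are therefore disjoint and avoid $0$. Summing over one period, define
$$f(x)=\frac h2|x|^2+\sum_n\langle b_n,x-\hat x_n\rangle\Big(1-\frac{16|x-\hat x_n|^2}{\ell^2}\Big)_+^3.$$
Each summand is $C^2$, and direct differentiation bounds its Hessian by $42|b_n|/(\ell/4)<h/2$. Hence $f$ is $\mu$-strongly convex and $L$-smooth, has minimizer $0$, and satisfies $\nabla f(\hat x_n)=h\hat x_n+b_n$.

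Let $g_i(x)=|\chi a_i|^2f\big(x/(\chi a_i)\big)$ if $a_i\ne0$, and $g_i=f$ otherwise. At step $n+1$, give worker $i$ the model $\chi a_i\hat x_n$ and the buffer $\chi a_i\hat v_n$. During round $t$, place the anchor, if present, at $Z^{t+1}a_0$.

The buffer recursion holds by construction. The workers start round $t$ at $Z^ta$, and their $k$ local updates bring them to
$$Z^t\big(1+\chi(Z-1)\big)a=Z^{t+1}\zeta a.$$
By (2), or by $W\mathbf 1=\mathbf 1$ when there is no anchor, communication produces the prescribed start of round $t+1$. This orbit contradicts $T<\infty$.

Thus $E\lesssim\gamma+|\zeta-1|$. Without an anchor, this is (a). With one, it gives $E\lesssim\gamma+\min\{\sqrt E/m,\beta_W\}$, and Young's inequality gives (b).

**Part (c).** We work in $\mathbb R^{m+1}$ with orthonormal basis $e_0,\dots,e_m$.

*Step 1: the communication step.* Prescribe the models just before communication as
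$$y_i=e_0+e_i,\qquad z=\sum_{j\ge1}\frac{W_{0j}}{1-W_{00}}\,y_j.$$
Communication leaves $z$ unchanged. It sends worker $i$ to a point $o_i$, equal to $e_0$ plus a convex combination of $e_1,\dots,e_m$. We claim that
$$|y_i-o_i|\ge\beta_W/6\quad\text{for every }i.\tag{4}$$

Let $U$ be the nonempty set of workers other than $i$. Put $s=\sum_{j\in U}W_{ij}$ and $s'=\sum_{j\in U}W_{0j}$. The $e_i$-coordinate of $y_i-o_i$ is
$$s+\frac{W_{i0}\,s'}{s'+W_{0i}}.$$
Since $\operatorname{spr}(B)\ge W_{ii}$, we have $\beta_W\le s+W_{i0}$. The total weight leaving $U$ equals the total weight $s+s'$ entering it. Every row sum of the principal submatrix on $U$ is thus at least $1-s-s'$, so $\beta_W\le s+s'$.

If $s\ge\beta_W/2$, then (4) holds. Otherwise $W_{i0},s'\ge\beta_W/2>s$, and $W_{0i}\le1-W_{ii}\le2W_{i0}$. The displayed fraction is then at least $\beta_W/6$. This proves (4).

*Step 2: losses that undo the communication.* Fix $i$, and write $o=o_i$, $D=y_i-o_i$ and $d=|D|\le\sqrt2$. Put $h=10^{-6}L/k^2$. If (c) fails with a sufficiently large constant, then (4) gives, for every worker,
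$$2\mu+\frac{\gamma d}{k\epsilon}\le\frac{hd^2}{25}.\tag{5}$$
We construct a loss whose $k$ local steps carry $o$ to $o+D$ and restore the buffer. Let
$$p=o+\frac{k-1}{2k}D,\qquad \nu=\frac{D-\langle D,p\rangle e_0}{d},\qquad t_j=\frac jk-\frac{k-1}{2k}.$$
Then $|\nu|\le\sqrt2$ and $\langle\nu,o+jD/k\rangle=dt_j$. Because $k\ge2$, the averages of $(t_j)_+$ and of $(-t_j)_+$ over $0\le j<k$ are both at least $1/9$.

Let $\mathcal C$ be the compact convex set of paths $\mathbf x=(x_0,\dots,x_{k-1})$ with $|x_j-o-jD/k|\le d/100$ for all $j$. Such paths satisfy $|x_j|\le2$. For $\mathbf x\in\mathcal C$, define
$$u=-\frac\mu k\sum_jx_j-\frac{\gamma D}{k\epsilon},\qquad u_\pm=\pm hd\,\nu+\frac u2,\qquad M_\pm=\frac1k\sum_j\langle u_\pm,x_j\rangle_+.$$
By (5), $|u|\le hd^2/25$. Consequently,
$$|u_\pm|\le\tfrac32hd,\qquad |\langle u_\pm,x_j\rangle\mp hd^2t_j|\le\frac{hd^2}{18},\qquad M_\pm\ge\frac{hd^2}{18}.$$
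Consider the loss
$$f_{\mathbf x}(x)=\frac\mu2|x|^2+\frac{\langle u_+,x\rangle_+^2}{2M_+}+\frac{\langle u_-,x\rangle_+^2}{2M_-}.$$
It is $\mu$-strongly convex with minimizer $0$, and its smoothness constant is at most $\mu+81h\le L$. The gradients $G_j=\nabla f_{\mathbf x}(x_j)$ satisfy
$$|G_j|\le2\mu+10|u_+|+10|u_-|\le31hd,\qquad \sum_jG_j=-\gamma D/\epsilon.$$

Extend $G_j$ with period $k$, and set $v_j=\epsilon\sum_{l\ge0}\alpha^lG_{j-l}$. This sequence is $k$-periodic and obeys the buffer recursion. It also satisfies $\sum_{j=0}^{k-1}v_j=-D$ and
$$|v_j-v_{j-1}|=|\epsilon G_j-\gamma v_{j-1}|\le62\epsilon hd.$$
The path $x_j'=o-\sum_{l=0}^{j-1}v_l$ therefore obeys
$$|x_j'-o-jD/k|\le62k^2\epsilon hd\le d/100.$$
Thus $\mathbf x\mapsto\mathbf x'$ is a continuous map of $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point, and we take $g_i=f_{\mathbf x}$ at that point.

Doing this for every worker gives a $k$-periodic orbit of (1), in which worker $i$ starts each round at $o_i\ne0$. This contradicts $T<\infty$. ∎

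### C. Proof of Theorem II.2

We take $\delta\le1/8$ and fix it at the end. Until then, implied constants do not depend on $\delta$. Put $\rho=\delta/K$ and $\bar\alpha=\alpha^k=1-2\rho$. The tuning gives
$$\epsilon\mu=\rho^2,\qquad E=\delta\beta,\qquad \rho\le\beta,\qquad m^2\beta\le\delta,\qquad \beta E\le\delta\rho\ \text{ if }k\ge2.\tag{6}$$

Let $\Lambda X=(x^{(i)}-z)_{i\le m}$, so that $W=I-\beta\Lambda^\top\Lambda$ and $\|\Lambda\|^2=m+1$. Set $A=W^{-1}-I$ and $|Y|_A^2=\langle Y,AY\rangle$. Then
$$\beta|\Lambda Y|^2\le|Y|_A^2\le2\beta|\Lambda Y|^2,\qquad \|A\|\le3m\beta.\tag{7}$$
We identify a worker array with a full array whose anchor row is zero. For such arrays, $\Lambda Y=Y$.

**Step 1: one round as one step.** For $t\ge0$ and $0\le j<k$, write
$$x_{t,j}=X_{tk+j+1},\quad v_{t,j}=v_{tk+j+1},\quad G_{t,j}=G(x_{t,j}),\quad P_t=x_{t,0}.$$
Let $\Delta$ denote the backward difference in $t$. Put $\pi_j=\alpha^{k-1-j}\in[\frac12,1]$, $k'=\sum_j\pi_j^{-1}$, $q_j=1/(k'\pi_j)$ and $\eta=k'\epsilon$. Note that $\sum_jq_j=1$. Define
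$$V_t=k'v_{t,k-1},\quad H_t=\eta\sum_j\pi_jG_{t,j},\quad R_{t,j}=\eta\sum_{l>j}\pi_lG_{t,l},\quad r_t=\sum_jq_jR_{t,j}.$$
For $k=1$ we have $r_t=0$. Unrolling (1) gives
$$V_t=\bar\alpha V_{t-1}+H_t,\quad v_{t,j}=q_j(V_t-R_{t,j}),\quad s_t:=P_{t+1}-P_t=r_t-V_t-AP_{t+1}.\tag{8}$$

From now on $t\ge1$. We omit the subscript $t$ and write $P=P_{t+1}$, so that $\Delta P=s$. Set
$$w=s-r+\rho P,\qquad \Gamma=(2-\bar\alpha)\rho I+\bar\alpha A.$$
Eliminating $V$ from (8) gives two forms of the same identity:
$$-H=\bar\alpha(\Delta s-\Delta r+As)+2\rho(s-r+AP),\tag{9}$$
$$-H=\bar\alpha\Delta w+\Gamma s+2\rho AP-2\rho r.\tag{10}$$

**Step 2: the dissipation.** Let $F(X)=\sum_i\big(g_i(x^{(i)})-g_i(0)\big)$, whose gradient is $G$. Define
$$\mathcal F=\eta\sum_j\pi_jF(x_{t,j}),\qquad \mathcal G=\frac{\eta}{2L}\sum_j\pi_j|\Delta G_{t,j}|^2,$$
$$\mathcal D=\rho\mathcal F+\mathcal G+\langle s,\Gamma s\rangle+2\rho^2|P|_A^2.$$
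Cauchy–Schwarz and $|G|^2\le2LF$ give
$$|H|^2+|r|^2+\sum_j|R_j|^2\lesssim E\mathcal F,\qquad |\Delta H|^2+|\Delta r|^2+\sum_j|\Delta R_j|^2\lesssim E\mathcal D.\tag{11}$$
By (6) and (7), it follows that
$$\rho|r|^2+|r|_A^2\le3\beta|r|^2\lesssim\delta\mathcal D.\tag{12}$$
This is the only place where $K\ge\kappa^{2/3}$ is used. We also have
$$\rho|s|^2+|s|_A^2+\rho^2|P|_A^2+\rho^3|P|^2+\rho|w|^2\lesssim\mathcal D.\tag{13}$$

The first three bounds in (13) are immediate. For the fourth, let the superscript $\mathrm w$ select the worker rows. Strong convexity and $\epsilon\mu=\rho^2$ give $\rho^2|P_t^{\mathrm w}|^2\lesssim\mathcal F$. Since $P=P_t+s$, we get $\rho^3|P^{\mathrm w}|^2\lesssim\mathcal D$. The anchor row of $P$ has squared norm at most $2|P^{\mathrm w}|^2+2|\Lambda P|^2$, and $\rho^3|\Lambda P|^2\le\rho^2|P|_A^2$ because $\rho\le\beta$. The fifth bound follows from the definition of $w$.

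**Step 3: convexity.** We compare each query with the query at the same position in the previous round. Apply Lemma A.1(1) to $(x_{t,j},x_{t-1,j})$, and add $\rho$ times the inequality for $(x_{t,j},0)$. Sum with weights $\eta\pi_j$. Since $x_{t,j}=P_t-\sum_{l<j}v_{t,l}$, we obtain
$$\Delta\mathcal F+\rho\mathcal F+\mathcal G\le\langle H,s_{t-1}+\rho P_t\rangle-\sum_j\langle R_j,\Delta v_{t,j}+\rho v_{t,j}\rangle.$$
By (8) and $\Delta V=H-2\rho V_{t-1}$, the right side equals
$$\langle H,w\rangle-\langle H,\Delta w+\Delta r\rangle+\rho\langle r,2V_{t-1}-V\rangle+\sum_jq_j\langle R_j,\Delta R_j+\rho R_j\rangle.\tag{14}$$
We estimate the four terms in turn.

*First term.* Pairing (10) with $w$ gives
$$-\langle H,w\rangle=\bar\alpha\langle\Delta w,w\rangle+\rho\langle(\Gamma+2A)P,s\rangle+\langle s,\Gamma s\rangle+2\rho^2|P|_A^2-\langle\Gamma s+2\rho AP+2\rho w,\,r\rangle.$$
The last inner product is $O(\sqrt\delta\,\mathcal D)$ by (12) and (13). The first two terms sum to at least $\Delta Q$, where
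$$Q=\frac{\bar\alpha}2|w|^2+\frac\rho2\langle P,(\Gamma+2A)P\rangle.$$

*Second term.* Since $\|\Gamma\|+\|A\|\lesssim\delta$, identity (10) gives $\bar\alpha\Delta w=-H+O(\sqrt{\delta\mathcal D})$. Together with (11), this bounds the term by $3|H|^2+O(\delta\mathcal D)$.

*Third term.* Substitute $V_{t-1}=(V-H)/\bar\alpha$ and $V=r-s-AP$. The term is at most a constant times
$$\rho|r|\big(|r|+|s|+|H|\big)+\rho|r|_A|P|_A\lesssim\sqrt\delta\,\mathcal D.$$

*Fourth term.* By (11), it equals $\frac12\Delta\sum_jq_j|R_j|^2+O(E\mathcal D)$.

Combining these estimates in (14) yields
$$\Delta\Big(\mathcal F+Q-\tfrac12\sum_jq_j|R_j|^2\Big)\le-\mathcal D+3|H|^2+O(\sqrt\delta\,\mathcal D).\tag{15}$$

**Step 4: the anchor absorbs $|H|^2$.** We add a cross term, as in hypocoercivity arguments [17]. Apply $\Lambda$ to (9). By (6), (7) and (13),
$$\big|\Lambda\big((2\rho I+\bar\alpha A)s+2\rho AP\big)\big|^2\lesssim\frac{\rho^2+\|A\|^2}{\beta}\,\mathcal D\lesssim m^2\beta\,\mathcal D\le\delta\mathcal D.$$
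Using (11) and (12) for the terms in $r$, we obtain
$$\bar\alpha\Lambda\Delta s=-H+O(\sqrt{\delta\mathcal D}).$$
Also, $|\langle\Delta H,\Lambda s\rangle|\lesssim\sqrt{E/\beta}\,\mathcal D=\sqrt\delta\,\mathcal D$. Therefore
$$\bar\alpha\Delta\langle H,\Lambda s\rangle=\langle H-\Delta H,\bar\alpha\Lambda\Delta s\rangle+\bar\alpha\langle\Delta H,\Lambda s\rangle\le-\tfrac12|H|^2+O(\sqrt\delta\,\mathcal D).\tag{16}$$

**Step 5: contraction.** For $t\ge0$, define
$$\mathcal V=\mathcal F+Q-\tfrac12\sum_jq_j|R_j|^2+6\bar\alpha\langle H,\Lambda s\rangle.$$
We have $Q\gtrsim|w|^2+\rho^2|P|^2$, and hence $|s|^2\lesssim Q+E\mathcal F$. By (11), the last two terms of $\mathcal V$ are $O(\sqrt{mE})(\mathcal F+Q)$, and $mE\le\delta^2$.

Now fix $\delta$ sufficiently small, depending only on $k$. Then $\mathcal V\asymp\mathcal F+Q$, and (15) and (16) give $\Delta\mathcal V\le-\mathcal D/2$. By (13), $\rho\mathcal V\lesssim\mathcal D$. Hence
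$$(1+c'\rho)\mathcal V_t\le\mathcal V_{t-1}\qquad(t\ge1)$$
for some $c'>0$ depending only on $k$.

Because $E\le1$, the state grows by at most a $k$-dependent factor within a round. In particular, $\mathcal V_0\lesssim|S_1|^2$. Finally, $V=(\rho I-A)P-w$ gives $|S_{(t+1)k+1}|^2\lesssim\rho^{-2}\mathcal V_t$. These bounds prove the theorem. ∎

### D. Proof of Theorem II.3

Note that $\min\{\kappa,K\}$ has the order stated in the last two rows.

**Upper bounds.** With one anchor and $K\le\kappa$, apply Theorem II.2.

In all other cases, take $\alpha=0$ and $\epsilon=1/L$. Each local step multiplies the norm of each worker model by at most $1-1/\kappa$, and mixing does not increase $|X|$. Without an anchor, this gives $T\le\kappa$. With one, use EASGD with $\beta=1/(m+1)$. After each communication the anchor equals the mean of the workers, so the workers carry at least half of $|X|^2$. Each later round then multiplies $|X|^2$ by at most $1-1/(2\kappa)$, and $T\lesssim\kappa$.

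**Lower bounds.** Consider any tuning with $T<\infty$. If $\kappa<\kappa_0(k)$, Lemma A.2 gives $T\gtrsim1$, which suffices. Assume from now on that $\kappa\ge\kappa_0(k)$.

If $E\lesssim\gamma$, Lemma A.2 gives $T\gtrsim\kappa$. By Theorem II.1(a), this covers every network without an anchor.

By Theorem II.1(b), the remaining case is $E\lesssim\min\{m^{-2},\beta_W\}$. Here Lemma A.2 gives
$$T\gtrsim\sqrt{\kappa/E}\gtrsim m\sqrt\kappa,$$
which completes the proof for $k=1$.

For $k\ge2$, Theorem II.1(c) also gives $E\lesssim\kappa^{-1/2}+\gamma/E$. Thus either $E\lesssim\kappa^{-1/2}$ or $E^2\lesssim\gamma$. In the first case, $T\gtrsim\kappa^{3/4}$. In the second,
$$T\gtrsim\max\{\sqrt{\kappa/E},\ E\kappa\}\ge\big(\sqrt{\kappa/E}\big)^{2/3}(E\kappa)^{1/3}=\kappa^{2/3}.$$
In both cases $T\gtrsim K$. ∎
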